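# When You Can Harm Us by Fooling Us

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenique and Shmaya showed that a decision maker who sees the whole past can safely adopt an untrusted theory: some test accepts every true theory, and the false theories it accepts cost her nothing in the long run. We ask which societies have this protection when each member sees only some past outcomes. Say that one agent *audits* another if she sees that agent's evidence and the outcome that agent bet on. When the set of outcomes is countably infinite, we compute the harm that no such test can prevent, in the worst case over priors and payoffs in $[0,1]$. It equals the supremum of the densities of sets of agents in which chains of audits have bounded length. In the same setting, audits determine when opinions merge on average. For tests with a small type-I error, they also determine the harm at each discount factor up to a universal constant.

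With finitely many outcomes the formula is an upper bound, and it can be strict. Even with two outcomes, however, protection can fail when the number of records an agent misses grows arbitrarily slowly. It also fails when agents at date $n$ sample exactly $\lfloor n^\gamma\rfloor$ records at random, for $0<\gamma<1$. It holds when they sample records independently with mean sample size $n^\gamma$.

## 1. Introduction

Traders bet every day on whether the market will rise or fall. Each of them has seen the last $k$ days. They believe, correctly, that the first $k$ moves are coin tosses and that the market then always reverses its move of $k$ days earlier. A guru offers another theory: the market always reverses that move with probability $1/3$, and always repeats it with probability $2/3$.

The guru's theory gives positive probability to what will happen, so a test that never rejects a true theory must accept it. But $k$ consecutive days say nothing about which regime is in force. Traders who follow the guru therefore bet on repetition, and from day $k$ on they lose every bet.

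Echenique and Shmaya (2007) proved that this cannot happen to someone who sees the whole past. She has a test that accepts true theories and is *conservative*: by her own prior, accepted theories do her no harm as she becomes patient. They went on to study a society of such agents, all watching the same history. We study societies whose members see different parts of it, and ask when being fooled is harmless.

The answer depends on a partial order. One agent *audits* another if she sees everything the other saw, and also the outcome on which the other bet. Let $\kappa$ be the supremum of the densities of sets of agents in which chains of audits have bounded length. Our main result is that a test can always hold the harm to $\kappa$, and that this bound is exact when there are infinitely many possible outcomes. For every such set of agents there are a prior, payoffs and a theory such that the theory passes every type-I error free test, while every agent in the set gets the lowest payoff instead of the highest. The result covers arbitrary deterministic or random patterns of observation that are independent of the outcomes. The theorem of Echenique and Shmaya is the case of a single chain.

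The amount of data that agents see turns out to be a poor guide to their safety. A society can be harmed although each member sees all but a slowly growing number of records. Another is protected although each member sees a vanishing fraction of them. Both statements hold with two outcomes.

**Testing and merging.** Foster and Vohra (1998), Dekel and Feinberg (2006), Shmaya (2008) and Olszewski and Sandroni (2009) ask whether an uninformed expert can pass a test. Al-Najjar and Weinstein (2008) compare two experts, and Olszewski and Pęski (2011) use contracts to protect a decision maker. In these papers forecasts condition on the full history. Babichenko (2026) studies a different limit on information, in which the consequences of untaken actions are hidden. Our tester sees the entire realization. Only the agents who act have limited data.

The positive result of Echenique and Shmaya rests on merging of opinions (Blackwell and Dubins, 1962; Kalai and Lehrer, 1994), which assumes increasing information. For infinite outcome sets we find the exact condition that replaces this assumption for merging on average. Our upper bounds use the chain rule for relative entropy, as Gossner (2011) does for reputations, and a conditioning argument of Marton (1986).

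The closest technical work is by Gatmiry and Schneider (2024). They study regret against a fixed action when each round sees the losses of only some earlier rounds. They bound regret by a convex program over cliques of the observation graph, and show that the bound is tight up to a constant for transitive graphs. The program in Theorem 3 adapts theirs, and the use of intervals of one Brownian path in its proof also follows them. On transitive graphs, cliques are chains of audits. On other graphs the two differ: the opening example has long cliques but, after day $k$, no audits. Our bounds match for every observation pattern.

Secret sharing is what lets us dispense with transitivity. We use the additive scheme of Ito, Saito and Nishizeki (1987), linear schemes as in Karchmer and Wigderson (1993), and a version of the scheme of Komargodski, Naor and Yogev (2018) for infinitely many parties.

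## 2. Model and Notation

The model has the following ingredients.

- A set $Z$ of outcomes, finite or countably infinite, with $|Z|\ge2$. A realization is $\omega=(z_0,z_1,\dots)\in\Omega=Z^{\mathbb N}$. We write $z_S=(z_t)_{t\in S}$.
- A *society* $p=(p_n)$, where $p_n$ is a distribution over subsets of $\{0,\dots,n-1\}$. A share $p_n(S)$ of those who act at date $n$ see $z_S$ and nothing else. Equivalently, one person acts at date $n$, and her set $S$ is drawn independently of the outcomes.
- The set $I$ of *agents*, which are the pairs $i=(n_i,S_i)$ with $p_{n_i}(S_i)>0$. We write $S_i^+=S_i\cup\{n_i\}$.
- A finite action set $A$ and payoff functions $r_i:Z\times A\to[0,1]$.
- A discount factor $\lambda\in(0,1)$ and a prior $\pi\in\Delta(\Omega)$.

A society is a *network* if every $p_n$ is a point mass. We then identify agents with dates.

The weight of agent $i$ is $w_\lambda(i)=(1-\lambda)\lambda^{n_i}p_{n_i}(S_i)$. The *density* of $B\subseteq I$ is $d(B)=\limsup_{\lambda\to1}w_\lambda(B)$.

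A strategy is a family $f$ of maps $f_i:Z^{S_i}\to A$. Its payoff is
$$R_\lambda(\omega,f)=\sum_{i\in I}w_\lambda(i)\,r_i\big(z_{n_i},f_i(z_{S_i})\big).$$
A *theory* is any $\nu\in\Delta(\Omega)$. A strategy is $\nu$-*optimal* if it maximizes $\int R_\lambda\,d\nu$. This means that each agent best responds to $\nu$ at each observation of positive $\nu$-probability, so it does not depend on $\lambda$.

A *test* $T$ assigns to each theory a Borel set $T(\nu)$ on which it is accepted. It has *type-I error at most* $\alpha$ if $\nu(T(\nu))\ge1-\alpha$ for all $\nu$. It is *type-I error free* if this holds with $\alpha=0$.

The *harm* done by $\nu$ on an event $E$ is
$$h_\lambda(\nu,E)=\sup_{f,g}\int_E\big(R_\lambda(\omega,g)-R_\lambda(\omega,f)\big)\,\pi(d\omega),$$
where $f$ is $\nu$-optimal and $g$ is $\pi$-optimal. Following Echenique and Shmaya, we call $T$ $\pi$-*conservative* if $\limsup_{\lambda\to1}h_\lambda(\nu,T(\nu))\le0$ for all $\nu$. The *unavoidable harm* to a society is
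$$H_Z(p)=\sup_{A,r,\pi}\ \inf_T\ \sup_\nu\ \limsup_{\lambda\to1}\ h_\lambda(\nu,T(\nu)),$$
where $T$ ranges over type-I error free tests. The test may thus depend on the society, the prior and the payoffs.

Finally, for $\mu\ll\nu$ we measure the disagreement between agent $i$'s forecasts by
$$\delta_i(\mu,\nu)=\mathbb E_\mu\big\|\mu(z_{n_i}\in\cdot\mid z_{S_i})-\nu(z_{n_i}\in\cdot\mid z_{S_i})\big\|_1 .$$

## 3. Conservatism and Audits

**Definition.** Agent $j$ *audits* agent $i$, written $i\prec j$, if $S_i^+\subseteq S_j$.

An auditor can work out what any theory told the earlier agent to do, and can see how it turned out. The relation $\prec$ is a strict partial order. A *chain* is a set of pairwise comparable agents, and an *antichain* is a set in which nobody audits anybody else.

A set has chains of bounded length if and only if it is a finite union of antichains: group its members by the length of the longest chain in the set that ends with them. Define
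$$\kappa(p)=\sup\{d(B): B\subseteq I\text{ is a finite union of antichains}\}.$$

**Theorem 1.** *Let $p$ be a society.*

1. *For every $Z$ and $\pi$ there is a type-I error free test, independent of the society and the payoffs, such that $\limsup_{\lambda\to1}h_\lambda(\nu,T(\nu))\le\kappa(p)$ for all $\nu$.*
2. *Let $Z$ be infinite and let $B$ be a finite union of antichains. There are a prior $\pi$, a theory $\nu$ and two-action payoffs with the following properties. The theory passes every type-I error free test $\pi$-almost surely. Also $\pi$-almost surely, every agent in $B$ earns $0$ under any $\nu$-optimal strategy and $1$ under any $\pi$-optimal strategy. In a network, all agents can be given the same payoff function.*

*Consequently $H_Z(p)\le\kappa(p)$ for every $Z$, and*
$$H_Z(p)=\kappa(p)\qquad\text{when $Z$ is infinite.}$$

The idea is as follows. On the acceptance set, the evidence against the theory is finite. Every badly advised agent produces some of this evidence, and along a chain it accumulates. So the badly advised agents cannot form long chains.

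Conversely, the guru can build a hidden bit into the process so that every member of an antichain bets on it and none of them can learn it. He misstates the odds of this one bit, and the whole antichain repeats the same mistake. A union of $k$ antichains takes $k$ bits.

**Corollary 2.** *If $Z$ is infinite, the following are equivalent.*

- *(a) For all priors $\pi$ and all payoffs, there is a $\pi$-conservative, type-I error free test.*
- *(b) Every antichain has density zero.*
- *(c) Opinions merge on average: $\sum_iw_\lambda(i)\delta_i(\pi,\nu)\to0$ as $\lambda\to1$, whenever $\pi\ll\nu$.*

*For finite $Z$, (b) still implies (a) and (c).*

Theorem 1 fixes the theory before the society becomes patient. A guru may instead tailor his theory to $\lambda$. To meet him we allow a small type-I error, and set
$$H_Z(p,\lambda,\alpha)=\sup_{A,r,\pi}\ \inf_T\ \sup_\nu\ h_\lambda(\nu,T(\nu)),$$
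where $T$ has type-I error at most $\alpha$. Let
$$\Phi_\lambda(c)=\sup\Big\{\sum_iw_\lambda(i)y_i:\ y\in[0,1]^I,\ \ \sum_{i\in C}y_i^2\le c\ \text{ for every chain }C\Big\}.$$

**Theorem 3.** *Let $0<\alpha\le1/100$ and $c=2\log(1/\alpha)$. For every society and every $\lambda$,*
$$H_Z(p,\lambda,\alpha)\le\Phi_\lambda(c).$$
*If $Z$ is infinite, then also $H_Z(p,\lambda,\alpha)\ge\Phi_\lambda(c)/50$. There is a universal $\alpha_0>0$ such that $1/50$ can be replaced by $2/3$ when $\alpha\le\alpha_0$.*

**Remark.** The upper bound has a version that needs no common prior. Fix any fallback strategy $g$, for instance the one in which each agent follows a prior of her own. Let $f$ be the $\nu$-optimal strategy that the agents adopt. Accept $\nu$ when $R_\lambda(\omega,g)-R_\lambda(\omega,f)\le\Phi_\lambda(c)$. This test bounds the loss on every accepted realization, and its type-I error is at most $\alpha$.

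All proofs are in Section 5.

## 4. Implications for Particular Societies

We apply the criterion to three kinds of society. In each of them, two outcomes are enough to produce harm. The negative results for finite $Z$ use the common payoff $r(z,a)=\mathbf 1\{z=a\}$.

**Instance 1: A forgetful individual.** Call a network *forgetful* if $S_{n+1}\subseteq S_n^+$ for all $n$. It describes one decision maker who never recovers a record she has lost.

**Theorem 4.** *For every $Z$, a forgetful network has $H_Z(p)=0$ if and only if every antichain has density zero.*

For example, let $S_n=\{m_n,\dots,n-1\}$ with $m_n\le n$ nondecreasing. Then $j\prec n$ exactly when $j<n$ and $m_j=m_n$. The heaviest antichain consists of the first dates at which each value of $m_n$ is taken. So the individual is protected if and only if the dates on which she forgets something have density zero. She is protected if she erases her whole memory at every square date. She is not protected if she always keeps the most recent 99 percent of history.

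**Instance 2: A few missing records.**

**Theorem 5.** *Let $m:\mathbb N\to\mathbb N$ be nondecreasing, and consider societies in which each agent at date $n$ misses at most $m(n)$ earlier outcomes. For every $Z$:*

1. *If $m$ is bounded, every such society has $H_Z(p)=0$.*
2. *If $m$ is unbounded, some such network has $H_Z(p)\ge1/4$.*

**Instance 3: Word of mouth.** Here agents sample the past at random, so the guru cannot know who will see what.

**Theorem 6.** *Let $0<\gamma<1$.*

1. *Suppose that agents at date $n$ see a uniformly random set of exactly $\lfloor n^\gamma\rfloor$ earlier dates. Then $H_Z(p)>0$ for every $Z$, and $H_Z(p)=1$ for infinite $Z$.*
2. *Suppose instead that they see each earlier date independently with probability $n^{\gamma-1}$. Then $H_Z(p)=0$ for every $Z$.*

Thus samples of fixed size $\lfloor n^{0.99}\rfloor$ leave a society exposed, while independent samples of mean size $n^{0.01}$ protect it.

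These instances might suggest that the size of $Z$ never affects whether a society is protected. It can, so the assumption in part 2 of Theorem 1 cannot be dropped.

**Proposition 7.** *There is a network with $H_Z(p)=1$ for infinite $Z$ and $H_Z(p)=0$ for every finite $Z$.*

## 5. Proofs

### 5.1. Preliminaries

Given strategies $f$ and $g$, write
$$G_i=r_i(z_{n_i},g_i(z_{S_i}))-r_i(z_{n_i},f_i(z_{S_i})),\qquad G=\sum_iw_\lambda(i)G_i .$$
These take values in $[-1,1]$, and $G=R_\lambda(\cdot,g)-R_\lambda(\cdot,f)$. If $g$ is $\pi$-optimal, then $\mathbb E_\pi G_i\ge0$ for every $i$.

The function $\Phi_\lambda$ is nondecreasing. Dividing a feasible vector by $\sqrt s$ shows that
$$\Phi_\lambda(sc)\le\sqrt s\,\Phi_\lambda(c)\qquad(s\ge1).\tag{1}$$

#### 5.1.1. Evidence along a chain

Let $D$ denote relative entropy, with natural logarithms.

**Lemma 1.** *Suppose that $D(\mu\|\nu)\le b<\infty$. Then $\sum_{i\in C}\delta_i(\mu,\nu)^2\le2b$ for every chain $C$. If $f$ is $\nu$-optimal and $g$ is any strategy, then*
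$$\mathbb E_\mu G_i\le\min\{1,\delta_i(\mu,\nu)\}\quad\text{and}\quad \mathbb E_\mu G\le\Phi_\lambda(2b).$$

*Proof.* Let $D(S)$ be the relative entropy between the laws of $z_S$ under $\mu$ and $\nu$. It is nondecreasing in $S$ and lies in $[0,b]$. By the chain rule, $D(S_i^+)-D(S_i)$ is the $\mu$-expected relative entropy between agent $i$'s two forecasts. The inequalities of Pinsker and Jensen give
$$\delta_i(\mu,\nu)^2\le2\big(D(S_i^+)-D(S_i)\big).$$
If $i\prec j$, then $D(S_i^+)\le D(S_j)$. Summing along a chain proves the first claim.

Optimality of $f$ gives $\mathbb E_\nu[G_i\mid z_{S_i}]\le0$. This holds $\nu$-almost surely, and hence $\mu$-almost surely. Since $|G_i|\le1$, changing the forecast from $\nu$ to $\mu$ raises this conditional expectation by at most the $\ell_1$ distance between the forecasts. This proves the bound on $\mathbb E_\mu G_i$. Finally, $y_i=\min\{1,\delta_i(\mu,\nu)\}$ is feasible for $\Phi_\lambda(2b)$. ∎

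#### 5.1.2. Hiding a bit from an antichain

We write $\oplus$ for addition modulo 2. The next construction is a form of the scheme of Komargodski, Naor and Yogev (2018).

**Lemma 2.** *Let $B$ be an antichain. Given a bit $\theta$, one can generate random binary strings $x_t$ of length $2^t$, for $t\in\mathbb N$, such that for every $i\in B$:*

- *(i) a designated bit $b_i$ of $x_{n_i}$ equals $\theta\oplus u_i$, where $u_i$ is a fixed function of $x_{S_i}$;*
- *(ii) the law of $x_{S_i}$ does not depend on $\theta$.*

*Proof.* Assign a bit $\xi_U$ to every finite $U\subseteq\mathbb N$. Put $\xi_\emptyset=0$. Put $\xi_U=\theta$ if $U=S_i^+$ for some $i\in B$. Let the other bits be independent and fair. Define
$$x_t=\big(\xi_U\oplus\xi_{U\setminus\{t\}}\big)_{U:\ \max U=t}.$$

For (i), let $b_i$ be the entry indexed by $S_i^+$, so that $b_i=\theta\oplus\xi_{S_i}$. For each $t\in S_i$, take the entry of $x_t$ indexed by $S_i\cap[0,t]$. The sum $u_i$ of these entries telescopes to $\xi_{S_i}$.

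For (ii), fix $i\in B$ and flip $\xi_U$ for every $U\not\subseteq S_i$. This leaves $\xi_\emptyset$ alone. It flips $\xi_{S_j^+}$ for every $j\in B$, because $B$ is an antichain and $n_i\notin S_i$. So it carries the law of $\xi$ given $\theta=0$ to its law given $\theta=1$. For $t\in S_i$, we have $U\subseteq S_i$ if and only if $U\setminus\{t\}\subseteq S_i$. Hence no entry of $x_{S_i}$ changes. ∎

#### 5.1.3. Linear theories

Let $V$ be the vector space over $\mathbb F_2$ with basis $e_0,e_1,\dots$. Given vectors $v_t\in V$, one for each date, call an agent $(n,S)$ *trapped* if
$$e_0\notin\operatorname{span}\{v_t:t\in S\}\qquad\text{and}\qquad v_n\in e_0+\operatorname{span}\{v_t:t\in S\}.$$

**Lemma 3.** *If $B$ is a set of trapped agents, then $H_Z(p)\ge d(B)$ for every $Z$.*

*Proof.* Name two outcomes $0$ and $1$. Let $A=\{0,1\}$ and $r(z,a)=\mathbf 1\{z=a\}$. Choose a random linear functional $\varphi$ on $V$ whose values on the basis are independent. The value $\theta=\varphi(e_0)$ is $1$ with probability $1/3$, and the other values are fair.

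Let $\nu$ be the law of the sequence $z_t=\varphi(v_t)$, and let $\pi$ be its law given $\theta=1$. Since $\pi\le3\nu$, every type-I error free test has $\pi(T(\nu))=1$.

Let $(n,S)$ be trapped. Some linear functional equals $1$ at $e_0$ and vanishes on $\{v_t:t\in S\}$. Adding it to $\varphi$ exchanges the two conditional laws of $\varphi$ and preserves $z_S$. So $z_S$ is independent of $\theta$. Also $z_n=\theta\oplus u$, where $u$ is a fixed function of $z_S$.

The only $\nu$-optimal action is therefore $u$. Under $\pi$ it earns $0$, while $1\oplus u$ earns $1$. All other agents have $\mathbb E_\pi G_i\ge0$. Hence $h_\lambda(\nu,T(\nu))\ge w_\lambda(B)$. ∎

### 5.2. Proof of Theorem 1 and Corollary 2

*Part 1.* We use the test of Echenique and Shmaya. By Lebesgue's decomposition there is a Borel set $T(\nu)$ of full $\nu$-measure on which $\pi$ has a finite density $L$ with respect to $\nu$. If $\pi(T(\nu))=0$, the harm is zero.

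Otherwise fix $\varepsilon\in(0,1)$. Choose $M$ so large that $E=T(\nu)\cap\{L\le M\}$ satisfies $\pi(E)>0$ and $\pi(T(\nu)\setminus E)<\varepsilon$. The measure $\mu=\pi(\cdot\mid E)$ has bounded density with respect to $\nu$, so $D(\mu\|\nu)<\infty$. Let
$$B_\varepsilon=\{i:\delta_i(\mu,\nu)>\varepsilon\}.$$
By Lemma 1, chains in $B_\varepsilon$ have at most $2D(\mu\|\nu)/\varepsilon^2$ members. Thus $d(B_\varepsilon)\le\kappa(p)$. The same lemma gives, for every $\nu$-optimal $f$ and every $g$,
$$\int_{T(\nu)}G\,d\pi\le\varepsilon+\pi(E)\,\mathbb E_\mu G\le2\varepsilon+w_\lambda(B_\varepsilon).$$
Let $\lambda\to1$ and then $\varepsilon\to0$.

*Part 2.* Partition $B$ into antichains $B_1,\dots,B_k$. Let $\theta_1,\dots,\theta_k$ be independent bits, each equal to $1$ with probability $1/3$. Apply Lemma 2 to each pair $(B_l,\theta_l)$, using independent randomness. Identify $Z$ with the set of nonempty finite binary strings, and let $z_t$ concatenate the $k$ strings for date $t$.

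Let $\nu$ be the law of $(z_t)$, and let $\pi$ be its law given $\theta_1=\dots=\theta_k=1$. Then $\pi\le3^k\nu$, so $\pi(T(\nu))=1$ for every type-I error free test.

Pay agent $i\in B$ one unit for guessing her designated bit $b_i$, and pay the other agents nothing. Payoffs at strings of the wrong length are irrelevant. If $i\in B_l$, then $z_{S_i}$ is independent of $\theta_l$, and $b_i=\theta_l\oplus u_i$. Her only $\nu$-optimal guess is $u_i$. Under $\pi$ this guess is always wrong, and $1\oplus u_i$ is always right. Hence $h_\lambda(\nu,T(\nu))\ge w_\lambda(B)$.

In a network, each date has at most one designated bit. Move it to the front of the string, and pay every agent for guessing the first bit. Agents outside $B$ have $\mathbb E_\pi G_i\ge0$, so the bound still holds.

Taking the supremum over $B$ gives $H_Z(p)\ge\kappa(p)$. ∎

*Proof of Corollary 2.* Density is subadditive, so (b) is equivalent to $\kappa(p)=0$. Thus (b) implies (a) by part 1.

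If (b) fails and $Z$ is infinite, apply part 2 to an antichain of positive density. This refutes (a). It also refutes (c), because $\pi\ll\nu$ and $\delta_i(\pi,\nu)\ge4/3$ on the antichain.

Now assume (b) and let $\pi\ll\nu$. Take $\mu$ and $B_\varepsilon$ as in part 1, so that $\|\pi-\mu\|_1\le2\varepsilon$. We can write
$$\delta_i(\pi,\nu)=\sum_{s,z}\big|\pi(z_{S_i}=s,\ z_{n_i}=z)-\pi(z_{S_i}=s)\,\nu(z_{n_i}=z\mid z_{S_i}=s)\big|.$$
It follows that $\delta_i(\pi,\nu)\le\delta_i(\mu,\nu)+4\varepsilon$. The sum in (c) is therefore at most $5\varepsilon+2w_\lambda(B_\varepsilon)$, and $d(B_\varepsilon)=0$. ∎

### 5.3. Proof of Theorem 3

Write $\Phi=\Phi_\lambda$.

*Upper bound.* With $T(\nu)$ and $L$ as above, accept $\nu$ on $E=T(\nu)\cap\{L\le1/\alpha\}$. Markov's inequality gives $\nu(E)\ge1-\alpha$. Let $q=\pi(E)$, which we may assume is positive. The density of $\pi(\cdot\mid E)$ is at most $1/(\alpha q)$. By Lemma 1, (1) and $c\ge1$,
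$$\int_EG\,d\pi\le q\,\Phi\big(c+2\log(1/q)\big)\le q\sqrt{1+2\log(1/q)}\ \Phi(c)\le\Phi(c).$$

For the remark after the theorem, suppose that $\nu(G>\Phi(c))>\alpha$. Conditioning $\nu$ on this event gives a measure $\mu$ with $D(\mu\|\nu)\le c/2$ and $\mathbb E_\mu G>\Phi(c)$. This contradicts Lemma 1.

*Lower bound: the construction.* Fix $\tau\ge1$. Let $y$ be feasible for $\Phi(\tau)$, with finite support $F$. Such vectors approach the supremum, because the weights are summable.

For $i\in F$, let $s_i$ be the largest value of $\sum_{j\in C}y_j^2$ over chains $C\subseteq F$ lying strictly below $i$, including the empty chain. The interval $J_i=[s_i,s_i+y_i^2]$ lies in $[0,\tau]$. If $j\prec i$, then $J_j\subseteq[0,s_i]$.

Let $X$ be a Brownian motion on $[0,\tau]$, with drift $-0.01$ under $P_0$ and drift $0.99$ under $P_1$. Let $\sigma_i$ be the indicator that its increment over $J_i$ is positive. Independently of $X$, draw independent fair bits $\eta_{i,t}$ for $i\in F$ and $t\in S_i$. Set
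$$u_i=\bigoplus_{t\in S_i}\eta_{i,t},\qquad b_i=\sigma_i\oplus u_i .$$
The outcome $z_t$ records all the bits $\eta_{i,t}$, together with $b_i$ for those $i\in F$ with $n_i=t$. Let $\nu$ and $\pi$ be the laws of $(z_t)$ under $P_0$ and $P_1$. Pay $i\in F$ one unit for guessing $b_i$, and pay the other agents nothing.

Each $j\in F$ has one bit stored at each date in $S_j^+$. Given $X$, these bits are uniform subject to having sum $\sigma_j$, and the families for different $j$ are independent. Every proper subfamily of such a family is uniform. So the conditional law of $z_{S_i}$ given $X$ depends only on those $\sigma_j$ with $j\prec i$. These are determined by $X$ on $[0,s_i]$. Hence $z_{S_i}$ is independent of $\sigma_i$ under both measures.

It follows that the $\nu$-optimal guess is $u_i$ and the $\pi$-optimal guess is $1\oplus u_i$. Thus $G_i=2\sigma_i-1$. Let $\Psi$ be the standard normal distribution function. By its concavity on $[0,1]$,
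$$\mathbb E_\pi G_i=2\Psi(0.99y_i)-1\ge\big(2\Psi(0.99)-1\big)y_i\ge0.677\,y_i.\tag{2}$$

*Lower bound: what a test can remove.* The likelihood ratio $\Lambda=dP_1/dP_0$ satisfies $\mathbb E_{P_0}\Lambda^2=e^\tau$. Under $P_1$, $\log\Lambda$ is normal with mean $\tau/2$ and variance $\tau$.

Let $E$ be any event with $\nu(E)\ge1-\alpha$, and put $q=\pi(E^c)$. If $q>0$, let $\mu=\pi(\cdot\mid E^c)$. Jensen's inequality gives
$$D(\mu\|\nu)\le\log\mathbb E_\nu\Big(\frac{d\mu}{d\nu}\Big)^2\le\tau+2\log(1/q).$$
By Lemma 1 and (1),
$$\int_{E^c}G\,d\pi\le\psi(q)\Phi(\tau),\qquad\text{where }\ \psi(q)=q\sqrt{2+4\log(1/q)/\tau}.$$
With $\psi(0)=0$ this also holds for $q=0$. Since $\tau\ge1$, $\psi$ is increasing on $[0,1]$.

Let $\bar q\le1$ be any bound on $q$ that depends only on $\alpha$ and $\tau$. Combining the last display with (2), and taking the supremum over $y$, we obtain
$$H_Z(p,\lambda,\alpha)\ge\big(0.677-\psi(\bar q)\big)\Phi(\tau).\tag{3}$$

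First take $\tau=c/4$, which exceeds $1$. By Cauchy–Schwarz, $q\le\sqrt{\alpha e^\tau}=\alpha^{1/4}$. Moreover $\psi(\alpha^{1/4})=2\alpha^{1/4}<0.633$, and $\Phi(\tau)\ge\Phi(c)/2$ by (1). So (3) gives the constant $1/50$.

Next take $\tau=0.98c=1.96\log(1/\alpha)$. Then
$$q\le\alpha^{0.01}+P_1\big(\log\Lambda>0.99\log(1/\alpha)\big).$$
The right side depends only on $\alpha$, and it tends to zero with $\alpha$ by Chebyshev's inequality. Since $\Phi(\tau)\ge\sqrt{0.98}\,\Phi(c)$ and $0.677\sqrt{0.98}>2/3$, the last claim follows from (3). ∎

### 5.4. Proofs from Section 4

A *fresh* vector means a basis vector, other than $e_0$, that has not been used at an earlier date.

*Proof of Theorem 4.* Sufficiency follows from Theorem 1. Conversely, let $B$ be an antichain of positive density, so that $B$ is infinite. For $j\in B$, let $j'$ be the next member of $B$, and choose $k(j)\in S_j^+\setminus S_{j'}$. The network is forgetful, so no agent from $j'$ on sees $k(j)$.

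Let $v_t$ be fresh for $t\notin B$. For $j\in B$, put $v_j=e_0+v_{k(j)}$ if $k(j)<j$, and $v_j=e_0$ if $k(j)=j$. Define
$$K_n=\{0,\dots,n-1\}\setminus\{k(j):j\in B,\ j<n\}.$$
Then $S_n\subseteq K_n$ for $n\in B$.

The vectors $e_0$ and $(v_t)_{t\in K_n}$ are linearly independent, by induction on $n$. If $n\notin B$, passing to $n+1$ adds a fresh vector. If $n\in B$ and $k(n)<n$, it replaces $v_{k(n)}$ by $e_0+v_{k(n)}$. If $k(n)=n$, it changes nothing. So every member of $B$ is trapped, and Lemma 3 applies. ∎

*Proof of Theorem 5.* Suppose that $m$ is bounded. Let $M_i$ be the set of earlier dates that agent $i$ misses. Any infinite set of agents contains a sequence, with increasing dates, along which the indicators of $M_i$ converge pointwise. The limit is the indicator of a finite set $M$.

Choose $i$ in the sequence with $M\subseteq M_i$. Then choose a later $j$ with $M_j\cap[0,n_i]=M\cap[0,n_i]$. We get $S_i^+\subseteq S_j$. Hence every antichain is finite, and $\kappa(p)=0$.

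Now let $m$ be unbounded. Choose successive disjoint blocks of dates $[N_k,N_k+2\ell_k]$, for $k\ge1$, with $m(N_k)\ge k$ and $\ell_k\ge k(N_k+1)$. For $1\le j\le\ell_k$, call $N_k+\ell_k+j$ the $j$th *target* of block $k$, and give it the vector
$$e_0+\sum_{l=j}^{\ell_k}v_{N_k+l}.$$
All other dates get fresh vectors, and their agents see the whole past. The $j$th target of block $k$ misses exactly $k$ dates: $N_k+j-1$, and $N_h+\ell_h$ for each $h<k$.

Fix a target. Consider the functional that is $1$ on $e_0$ and on the $k$ basis vectors she misses, and $0$ on all other basis vectors. The vector of each earlier target contains $e_0$ and exactly one of the missed vectors. So the functional vanishes on everything she sees. She also sees every term of her own sum other than $e_0$. Hence she is trapped.

At $\lambda=2^{-1/\ell_k}$, the targets of block $k$ have weight $\lambda^{N_k+\ell_k+1}(1-\lambda^{\ell_k})$. This tends to $1/4$, and Lemma 3 completes the proof. ∎

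*Proof of Theorem 6, part 1.* Let $k_t=\lfloor t^\gamma\rfloor$. For a sample $S$, put $Y_t=|S\cap[0,t)|$ and
$$W(S)=\sum_{t\in S}2^{Y_t-k_t}.$$
We first show that the laws of $W$ under the distributions $p_n$ are tight.

Let $\beta=(1-\gamma)/2$, and take $n$ with $k=k_n\ge2$. Fix $t<n$ and put $q=t/(n-1)$. Given $t\in S$, the variable $Y_t$ counts successes in $k-1$ draws without replacement, from a population whose proportion of successes is $q$. Its exponential moments are at most those for draws with replacement (Hoeffding, 1963, Theorem 4). Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E\big[e^{\beta Y_t}\mid t\in S\big]\le\exp\big((k-1)(\beta q+\beta^2q(1-q))\big).$$
We also have $k_t\ge(k-1)q^\gamma-1$. Convexity of $q\mapsto q^{\gamma-1}$ gives $q^\gamma\ge q+2\beta q(1-q)$. Therefore
$$\mathbb E\sum_{t\in S}e^{\beta(Y_t-k_t)}\le\frac kn\,e^\beta\sum_{t=0}^{n-1}e^{-\beta^2(k-1)q(1-q)}\le2e^\beta\Big(1+\frac4{\beta^2}\Big).$$
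The last step uses $q(1-q)\ge\frac12\min\{q,1-q\}$ and sums two geometric series. Since $\beta<\log2$, the sum inside the expectation is at least $W^{\beta/\log2}$. Markov's inequality gives tightness.

If $(n,S)$ is the top of a chain, the other members have distinct dates $t\in S$, each with $Y_t\ge k_t$. So the chain has at most $W(S)+1$ members. The agents with $W\le M$ therefore form a finite union of antichains, whose density tends to $1$ as $M\to\infty$. Thus $\kappa(p)=1$, which settles the case of infinite $Z$.

For general $Z$, choose $M\ge1$ with $p_n(W\le M)\ge1/2$ for all $n$, and an integer $J$ with $2^J\ge2M$. Draw the vectors $v_t$ independently, with $v_t$ uniform on $\operatorname{span}\{e_0,\dots,e_{k_t+J}\}$.

Fix an agent $(n,S)$ with $W(S)\le M$. For $t\in S$, the probability that $v_t$ lies in the span of $e_0$ and the earlier sampled vectors is at most $2^{Y_t-k_t-J}$. So $e_0$ and $(v_t)_{t\in S}$ are linearly independent with probability at least $1-2^{-J}M\ge1/2$. In that case $e_0+\operatorname{span}\{v_t:t\in S\}$ consists of $2^{k_n}$ of the $2^{k_n+J+1}$ possible values of $v_n$. The agent is thus trapped with probability at least $2^{-J-2}$.

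The expected weight of trapped agents is then at least $2^{-J-3}$ for every $\lambda$. By the reverse Fatou lemma along a sequence $\lambda\to1$, some choice of the vectors traps a set of density at least $2^{-J-3}$. Apply Lemma 3. ∎

*Proof of Theorem 6, part 2.* Let $\rho_n=n^{\gamma-1}$. Fix an antichain $B$, and let $x_n$ be its share of the agents at date $n$. Call a set of dates *informed* if it contains $S_i^+$ for some $i\in B$. Supersets of informed sets are informed. For $(n,S)\in B$, the set $S\cup\{n\}$ is informed and $S$ is not.

Let $F_n(\rho)$ be the probability that a subset of $\{0,\dots,n-1\}$ is informed when each date is included independently with probability $\rho$. Then
$$\rho_nx_n\le F_{n+1}(\rho_n)-F_n(\rho_n).$$
The derivative $F_n'(\rho)$ is the covariance between the indicator of being informed and the size of the subset, divided by $\rho(1-\rho)$. So $|F_n'(\rho)|\le\sqrt{n/(\rho(1-\rho))}$. Since $\rho_n-\rho_{n+1}=O(n^{\gamma-2})$, it follows that
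$$\rho_nx_n\le F_{n+1}(\rho_{n+1})-F_n(\rho_n)+O(n^{\gamma/2-1}).$$
Sum over $N\le n<2N$ and use $\rho_n\ge(2N)^{\gamma-1}$. This gives $\sum_{N\le n<2N}x_n=O(N^{1-\gamma/2})$. The Cesàro means of $x_n$ tend to zero, and hence so do its discounted means. Thus $d(B)=0$, and Theorem 1 applies. ∎

*Proof of Proposition 7.* Let $K$ be the set of squares. Every agent sees all earlier dates outside $K$. For each agent and each earlier square, toss an independent fair coin to decide whether she sees it. The results of the tosses define a network.

The probability that $j\prec n$ is at most $(3/4)^{|K\cap[0,j)|}$. These bounds have a finite sum $C$ over $j$. Let $B_M$ be the set of agents who audit at most $M$ others. Its chains have at most $M+1$ members, and its expected weight is at least $1-C/M$ for every $\lambda$. By the reverse Fatou lemma, $\sup_Md(B_M)=1$ almost surely. Fix such a network. It has $\kappa(p)=1$, which proves the claim for infinite $Z$.

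Let $Z$ be finite. Take the test, the number $\varepsilon$ and the measure $\mu$ from part 1 of Theorem 1, with $\mu\le M'\nu$. Let $\delta_n^*$ be the disagreement between $\mu$ and $\nu$ for an agent who sees the whole past at date $n$. Such agents form a chain, so $\delta_n^*\to0$ by Lemma 1.

Let $I_n=I(z_n;z_{[0,n)}\mid z_{S_n})$, where $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information under $\nu$. Compare in turn the forecast of $\mu$ given the whole past, that of $\nu$ given the whole past, and that of $\nu$ given $z_{S_n}$. Pinsker's inequality yields, for every $\nu$-optimal $f$ and every $g$,
$$\mathbb E_\mu G_n\le\min\big\{1,\ \delta_n^*+M'\sqrt{2I_n}\big\}.\tag{4}$$
For $n<N$ we have $I_n\le I(z_n;z_{K\cap[0,N)}\mid z_{[0,n)\setminus K})$, because $S_n$ contains $[0,n)\setminus K$. The chain rule then gives
$$\sum_{n<N,\ n\notin K}I_n\le|K\cap[0,N)|\,\log|Z|=o(N).$$
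Since $K$ has density zero, the Cesàro means of the right side of (4) tend to zero. Hence $\limsup_{\lambda\to1}h_\lambda(\nu,T(\nu))\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## 6. Concluding Remarks

Our formula is a worst case over priors and payoffs. A society with $\kappa(p)>0$ may still be safe under a particular prior, or against a restricted class of theories.

We have not found $H_Z(p)$ for an arbitrary society and a fixed finite $Z$. Theorem 1 bounds it from above and Lemma 3 from below. Proposition 7 shows that the answer must take account of how much information the unseen records can hold, as well as of who audits whom.
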